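# Feature-wise Transfer Learning at the Oracle Rate without Recovering the Transferable Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high-dimensional linear regression in which each source shares an unknown subset of its coefficients with the target. The F-AdaTrans method of He, Sun, Liu and Li matches the oracle that knows these subsets when the target sample size is $n_T\gtrsim s^2\log p$ and all nonzero coefficients and contrasts are at least of order $\sqrt{\log p/n_T}$. We show that the right scale for the contrasts is $\sqrt{\log\rho/n_T}$, where $\rho$ is the ratio of the total to the target sample size. A logarithmic number of convex programs attains the oracle rate at this scale, even where no method can identify the subsets. The target sample may be much smaller than the sparsity $s$. Weaker signals are handled without incoherence conditions, at a cost smaller than the previous bound by a factor of order $\rho^2$ or more when there are $O(\log p)$ sources. For an isotropic Gaussian target design, we find the sharp constant in the threshold and the exact exponent of the loss below it.

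## 1 Introduction

Transfer learning uses large samples from related tasks to compensate for a small sample from the task of interest. In regression, a source often agrees with the target on some coefficients and disagrees on others. An oracle who knows this pattern estimates the $j$th target coefficient from all $N_j$ observations that share it. Its squared error is of order $R=\sum_j1/N_j$, where the sum runs over the $s$ active features. We ask when this rate can be reached from data.

He, Sun, Liu and Li (2024, Theorem 3.4 and Corollary 3.5) give an answer for $p$ features, $K$ sources and $N$ observations in total. If $n_T\gtrsim s^2\log p$ and every nonzero coefficient and contrast exceeds a multiple of $\sqrt{\log p/n_T}$, their F-AdaTrans estimator equals the oracle estimator. If $a$ features have weaker signals, they assume incoherence and obtain an additional error term. That term is at least of order $\rho^2a\log p/n_T$, where $\rho=N/n_T$, so it grows when source data are added. We improve this result in three ways.

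First, we prove an oracle inequality that needs no incoherence (Theorem 3.1). It gives the oracle rate for contrasts of order $\sqrt{\log\rho/n_T}$ (Corollary 3.2). The price $\log p$ is paid once per feature, by all samples together. When $\log\rho\ll\log s$, the transferable structure cannot be recovered at this signal level, so the result cannot follow from selection consistency.

Second, we reduce the target sample size. Suppose the relevant features are visible in the sources. Then $n_T\gtrsim(q+1)\log\rho$ suffices, where $q$ counts the features on which the target differs from a reference source, or from the majority of the sources.

Third, we show that the threshold is sharp (Theorem 4.1). For an isotropic Gaussian target design and $q\approx s\rho^{-\alpha}$, the oracle rate becomes attainable at contrast size
$$\big(1+\sqrt{1-\alpha}\big)\sqrt{2\log\rho/n_T}.$$
Below this size we determine the exact power of $\rho$ that is lost. Theorem 4.2 gives lower bounds for the sample size and for the cost of weak signals.

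The table compares orders of magnitude for $K\lesssim\log p$ and a fixed confidence level. Here $r$ counts the relevant features that are not visible in the sources.

| | F-AdaTrans | This paper |
|---|---|---|
| Target sample size | $s^2\log p$ | $(q+1)\log\rho+r\log p$ |
| Squared contrast needed | $\log p/n_T$ | $\log\rho/n_T$ |
| Cost of a weak contrast | $\rho^2\log p/n_T$ | $\log\rho/n_T$ |
| Cost of a feature weak in all samples | $\rho^2\log p/n_T$ | $\log p/n_T$ |
| Incoherence for weak signals | required | not required |

### 1.1 Related Works

Bastani (2021), Li, Cai and Li (2022), Tian and Feng (2023) and Li, Zhang, Cai and Li (2024) give worst-case rates under a bound on the norm or the sparsity of the contrasts. These rates need no minimum signal, but they do not in general reach $R$. Among feature-wise methods, Zhang et al. (2024) prove Bayesian selection consistency under the condition $\beta_j^2\gtrsim\log p/N_j$. Jiang, Jiang and Jin (2025) extend the oracle property of F-AdaTrans to unaligned features, again for contrasts of order $\sqrt{\log p/n_T}$.

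Several of our ingredients come from earlier work. The contraction argument for repeated reweighting follows Zhang (2013) and Fan et al. (2018); see Gong, Ye and Zhang (2013) for a multi-task version. Liu et al. (2025) use separate group and entry thresholds for exact recovery in a single regression. Wang and Honorio (2021) observe that auxiliary tasks can replace $\log p$ by the logarithm of a support size. Huang et al. (2023) use a coordinate-wise median of tasks as a center.

The gap between oracle-rate estimation and exact recovery is known in the sparse sequence model (Ndaoud, 2019), and a logarithmic price for superefficiency goes back to Brown and Low (1996). The exponent in Theorem 4.1 has the form of the Hamming phase diagram for variable selection (Ji and Jin, 2012; Butucea et al., 2018), with $\rho$ in the role of $p$. Its upper bound uses the split-sample correction of Ndaoud and Tsybakov (2020).

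### 1.2 Notation and Organization

We write $[K]=\{1,\dots,K\}$, $t_+=\max(t,0)$, $\|\cdot\|$ for the Euclidean norm, and $X_j$ for the $j$th column of a design $X$. Unless stated otherwise, constants hidden in $\lesssim$ depend only on $\bar c$ in Assumption 2.1. Section 2 sets up the model. Section 3 presents the method and its guarantees, and Section 4 studies optimality. All proofs are in the Appendix.

## 2 Preliminaries

We observe
$$y^{(k)}=X^{(k)}\theta^{(k)}+\epsilon^{(k)},\qquad \theta^{(k)}=\beta+\delta^{(k)}\in\mathbb R^p,\qquad k=0,\dots,K,$$
with $\delta^{(0)}=0$, $K\ge1$ and $p\ge2$. The target has $n_0=n_T$ observations and each source has $n_k=n_S\ge n_T$. Thus $N=n_T+Kn_S$ and $\rho\ge K+1$.

Let $S_0=\operatorname{supp}\beta$, $s=|S_0|\ge1$, and $S_k=\operatorname{supp}\delta^{(k)}$ for $k\in[K]$. The *relevant* features form the set $U=S_0\cup\dots\cup S_K$, of size $u$. The oracle estimator $\hat\beta_{\rm ora}$ is the $\beta$-component of the joint least squares fit with supports restricted to $S_0,\dots,S_K$. Put
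$$T_j=\{0\le k\le K:\delta^{(k)}_j=0\},\quad N_j=\sum_{k\in T_j}n_k,\quad R=\sum_{j\in S_0}\frac1{N_j},\quad R_\eta=R+\frac{\log(1/\eta)}{\min_{j\in S_0}N_j}.$$

We use the distributional assumptions of He et al. (2024), with the responses rescaled by a known bound on the noise level. They allow covariate shift.

**Assumption 2.1.** All design rows are independent and centered, with sub-Gaussian norm at most $\bar c$. The rows of $X^{(k)}$ have covariance $\Sigma^{(k)}$, whose eigenvalues lie in $[1/\bar c,\bar c]$.

**Assumption 2.2.** The noise variables are independent centered Gaussians with variances at most 1, independent of the designs.

With unit noise variances, the Cramér–Rao bound gives $\operatorname{Var}(\hat\beta_{{\rm ora},j}\mid X)\ge1/\sum_{k\in T_j}\|X^{(k)}_j\|^2$ for $j\in S_0$. Together with the upper bound in Theorem 3.1, this justifies calling $R$ the oracle rate.

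## 3 Feature-wise Transfer Learning at the Oracle Rate

### 3.1 Weight Choice by Repeated Refitting

Fix a *reference map* $\pi:[p]\to[K]\cup\{\varnothing\}$, and set $\theta^{(\varnothing)}=0$. Define
$$v_j=\beta_j-\theta_j^{(\pi(j))},\qquad Q=\operatorname{supp}v\subseteq U,\qquad q=|Q|.$$
The choice $\pi\equiv k$ gives $q=|S_k|$, and $\pi\equiv\varnothing$ gives $q=s$. Corollary 3.3 chooses $\pi$ from the data.

We parametrize all tasks by a matrix $x=(x_{jk})_{j\in[p],\,0\le k\le K}$ through
$$\theta^{(k)}_j(x)=\frac{x_{jk}}{\sqrt{n_S}}\quad(k\in[K]),\qquad \theta_j^{(0)}(x)=\theta_j^{(\pi(j))}(x)+\frac{x_{j0}}{\sqrt{n_T}}.$$
Let $x^*$ be the true matrix. Let $y$ stack the responses, and let $\mathcal Xx$ stack the vectors $X^{(k)}\theta^{(k)}(x)$.

Choose $\eta\in(0,1/2]$ and two levels
$$L=K+\log(2p/\eta),\qquad \ell\ge\log(2K/\eta).$$
We penalize two kinds of groups $g$. Each row $x_j$ is a group with cost $w_g=L$. Each entry $x_{j0}$ is a group with cost $w_g=\ell$. Once a row is released from its penalty, a departure from the reference on that feature is charged only $\ell$.

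Given a family $F$ of released groups, one iteration computes
$$\hat x\in\arg\min_x\Big\{\tfrac12\|y-\mathcal Xx\|^2+2\kappa\sum_{g\notin F}\sqrt{w_g}\,\|x_g\|\Big\},\qquad F^+=\{g:\|\hat x_g\|>M\sqrt{w_g}\}.\tag{1}$$
Here $\kappa\ge1$ is a constant and $M=48\kappa^3$. Put $I=1+\lceil\log_2(NL)\rceil$.

**Algorithm 1.**

1. *Source fit.* Using only the source data, the source columns of $x$ and the row groups, iterate (1) $I$ times from the empty family. Let $B$ be the final set of released rows.
2. *Joint fit.* Using all data and all groups, iterate (1) $I$ times, starting with the rows in $B$ released. Set $\check\theta^{(k)}=\theta^{(k)}(\hat x)$.
3. *Pooling.* For each $j$, let
$$\hat T_j=\{k:|\check\theta_j^{(k)}-\check\theta_j^{(0)}|\le M\sqrt{\ell/n_T}\},\quad \hat N_j=\sum_{k\in\hat T_j}n_k,\quad \hat m_j=\frac1{\hat N_j}\sum_{k\in\hat T_j}n_k\check\theta_j^{(k)}.$$
Set $\bar\beta_j=\hat m_j\mathbf 1\{|\hat m_j|>M(\ell/\hat N_j)^{1/2}\}$.
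4. *Refit.* Compute a joint least squares fit with supports $\hat S_0=\operatorname{supp}\bar\beta$ and $\hat S_k=\{j:k\notin\hat T_j\}$. Output its $\beta$-component as $\hat\beta$ if it is within $M\hat R_\eta^{1/2}$ of $\bar\beta$. Otherwise output $\hat\beta=\bar\beta$.

In Step 4, $\hat R_\eta$ is $R_\eta$ evaluated at $\hat S_0$ and the $\hat N_j$, and it is zero if $\hat S_0$ is empty.

### 3.2 Guarantees with Unknown Transferable Structure

Let $\Gamma=27M^2$. We distinguish two kinds of weak features:
$$A_L=\Big\{j\in U:\ \sum_{k=0}^Kn_k(\theta_j^{(k)})^2<\Gamma L\Big\},$$
$$A_\ell=\Big\{j\in U:\ 0<N_j\beta_j^2<\Gamma\ell,\ \text{ or }\ 0<n_Tt^2<\Gamma\ell\text{ for some }t\in\{v_j,\delta_j^{(1)},\dots,\delta_j^{(K)}\}\Big\}.$$
Features in $A_L$ are faint in all samples combined. Features in $A_\ell$ have a small nonzero coefficient or contrast. We also set
$$r=\#\Big\{j\in U:\ n_S\sum_{k=1}^K(\theta_j^{(k)})^2<\Gamma L\Big\},\qquad z=\big\lfloor uKe^{-\ell}/\eta\big\rfloor .$$
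Note that $|A_L|\le r$. The integer $z$ accounts for features misclassified because of noise.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, there are constants $\kappa$ and $C$, depending only on $\bar c$, with the following property. If*
$$n_S\ge Cu\log(2pK/\eta),\qquad n_T\ge C\{(q+1)\ell+rL+z\},\tag{2}$$
*then, with probability at least $1-\eta$, the oracle estimator is unique, $\|\hat\beta_{\rm ora}-\beta\|^2\le\kappa^2R_\eta$, and*
$$\|\hat\beta-\beta\|^2\le C\Big(R_\eta+\frac{|A_L|L+|A_\ell|\ell+z}{n_T}\Big).\tag{3}$$
*On the same event, $\hat\beta=\hat\beta_{\rm ora}$ if $|A_L|=|A_\ell|=z=0$.*

Taking $\pi\equiv\varnothing$ and $\ell=L$ gives $z=0$. For $K\lesssim\log p$, this recovers the fully detectable case of He et al. with $n_T\gtrsim s\log p$. In their partially detectable case, it gives the extra term $a\log p/n_T$ when $n_T\gtrsim(s+a)\log p$.

Their extra term has the additional factor $\|\tilde\Omega\|_\infty^2$, where $\tilde\Omega$ is the inverse of a Gram matrix normalized by $N$. Each weak feature $j$ is projected out of all sources in that matrix. Hence $\|\tilde\Omega\|_\infty\ge N/\|X_j^{(0)}\|^2$, which is of order $\rho$.

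The larger gain comes from lowering $\ell$ until errors in the structure do occur, but cost no more than the oracle's own error.

**Corollary 3.2.** *Suppose $u\le\rho s$ and take $\ell=3\log(\rho/\eta)$. Assume the first condition in (2), and $n_T\ge2C\{(q+1)\ell+rL\}$. If $A_L=A_\ell=\emptyset$, then $\|\hat\beta-\beta\|^2\le2CR_\eta$ with probability at least $1-\eta$.*

The condition $u\le\rho s$ holds whenever $|S_k|\le sn_S/n_T$ for all $k$. The tuning uses none of $s,u,q,r$. When $r=0$, the dimension and the sparsity affect the required target sample size only through $\rho$ and $q$.

In feature-wise transfer, every source may be far from the target while most sources are right about each feature. Let $q_{\rm maj}$ count the features that are not shared by a strict majority of the sources.

**Corollary 3.3.** *Let $n_S\ge2n_T$ be even. Run Step 1 on the first half of each source sample. Let $\pi(j)$ be a source whose estimate of coordinate $j$ has rank $\lceil K/2\rceil$. Run Algorithm 1 on the remaining data. Then (3) holds with probability at least $1-2\eta$, with a larger $C$, with $n_S/2$ in place of $n_S$ throughout, and with $q_{\rm maj}+|A_\ell|$ in place of $q$ in (2).*

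For example, take three sources that differ from the target on disjoint thirds of $S_0$, and suppose $r=|A_\ell|=0$. Each contrast has $s/3$ nonzero entries, but $q_{\rm maj}=0$. For fixed $\eta$, the oracle rate is then reached with $n_T\asymp\log\rho$.

The level $L$ grows with $K$. The next variant improves the bound of He et al. also when $K\gg\log p$.

**Corollary 3.4.** *Let $L'=1+\log(2pK/\eta)$. Let $a$ count the features for which one of $\beta_j,\delta_j^{(1)},\dots,\delta_j^{(K)}$ is nonzero and has magnitude below $\sqrt{\Gamma L'/n_T}$. Run Steps 1–2 on each target–source pair with $\pi\equiv\varnothing$ and both levels equal to $L'$. Take $\check\theta^{(k)}$ from pair $k$ and $\check\theta^{(0)}$ from pair 1, and apply Steps 3–4 with $\ell=L'$. Suppose $n_T\ge C(s+a)L'$ and $n_S\ge C(s+\max_{k\in[K]}|S_k|)L'$ for a large enough $C$. Then, with probability at least $1-2\eta$,*
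$$\|\hat\beta-\beta\|^2\lesssim R_\eta+KaL'/n_T,$$
*and $\hat\beta=\hat\beta_{\rm ora}$ if $a=0$.*

Here the factor $K<\rho$ replaces $\rho^2$, again without incoherence.

## 4 Limits of Feature-wise Transfer Learning

### 4.1 The Sharp Threshold for the Oracle Rate

Fix $K\ge2$, $\eta\in(0,1/2)$, $\alpha\in[0,1)$ and $\gamma>0$. Let the target rows be $N(0,I_p)$ and the target noise variance be 1. The sources need only satisfy Assumptions 2.1 and 2.2. With $\bar q=\lceil s\rho^{-\alpha}\rceil$, consider a sequence of problems such that
$$\rho\to\infty,\qquad \rho\le s\le p,\qquad \bar q\log\rho=o(n_T),\qquad n_S\ge2Cs\log(2pK/\eta).$$
Let $\Theta(\alpha,\gamma)$ consist of the parameters with $|S_0|=s$, $u\le2s$, $|S_1|\le\bar q$, $r=0$, and
$$n_T(\delta_j^{(k)})^2\ge\gamma\log\rho\quad(j\in S_k,\ k\in[K]),\qquad N_j\beta_j^2\ge\gamma\log\rho\quad(j\in S_0).$$
Define
$$\phi=\begin{cases}(\gamma+2\alpha)^2/(8\gamma),&\gamma>2\alpha,\\ \alpha,&\gamma\le2\alpha.\end{cases}$$

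**Theorem 4.1.** *Let $\mu>0$.*

1. *There is an estimator, computed from Steps 1–2 of Algorithm 1 and coordinate-wise comparisons, such that eventually*
$$\inf_{\Theta(\alpha,\gamma)}P\big(\|\hat\beta-\beta\|^2\le C'\rho^{(1-\phi+\mu)_+}R\big)\ge1-2\eta .$$
*The estimator uses $\alpha$ and $\gamma$, and $C'$ depends only on the fixed quantities.*
2. *If $\phi<1$, then*
$$\inf_{\hat\beta}\sup_{\Theta(\alpha,\gamma)}P\big(\|\hat\beta-\beta\|^2\ge\rho^{1-\phi-\mu}R\big)\to1 .$$

The price of not knowing the structure is therefore $\rho^{(1-\phi)_++o(1)}$. The equation $\phi=1$ has the solution
$$\gamma^*=2\big(1+\sqrt{1-\alpha}\big)^2 .$$
Above $\gamma^*$, the oracle rate is attained up to a constant. Below it, every estimator loses a power of $\rho$. For $\alpha=0$, the critical contrast is $\sqrt{8\log\rho/n_T}$ and the loss below it is $\rho^{1-\gamma/8+o(1)}$.

### 4.2 Sample Size and the Cost of Weak Signals

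Let all design rows be $N(0,I_p)$ and all noise variances be 1. Fix vectors $b^{(0)},\dots,b^{(K)}$, a set of tasks $T\ni0$ with total sample size $n$, and $m$ disjoint blocks of $D\ge256$ features. For a set $J$ containing one feature from each block, let
$$\theta^{(k)}=b^{(k)}+t\,\mathbf 1\{k\in T\}\,\mathbf 1_J,\qquad t>0 .$$

**Theorem 4.2.** *If $n\log(1+mt^2)\le(m\log D)/8$, then for every estimator there is a $J$ with $P(\|\hat\beta-\beta\|^2\ge mt^2/4)\ge1/2$. In particular, no procedure identifies every $J$ with probability above $1/2$.*

The condition always holds for $t^2=\log D/(8n)$. We draw three consequences.

*Weak contrasts.* Take $T=\{0\}$, and let the $b^{(k)}$ be equal, large on the blocks and zero elsewhere. Then $s=u=mD$, $r=0$, and $q=m$ for $\pi\equiv1$. The error is at least $m\log D/(32n_T)$. For fixed $\eta$ and $K\le D$, this matches the second term of (3) with $\ell=\log(2DK/\eta)$. The case $m=1$ shows that the structure cannot be recovered when contrasts are below $\sqrt{\log s/(8n_T)}$.

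*Faint features.* Place the blocks outside the supports of the $b^{(k)}$, with $D\asymp p/m$. For $T=\{0\}$, each of the $m$ features costs order $\log(p/m)/n_T$. This matches the term $|A_L|L/n_T$ for fixed $\eta$, $K\lesssim\log p$ and $m\le\sqrt p$.

*Sample size.* In the first construction, take $D=\lfloor\rho\rfloor$ and $t^2=\Gamma'\log D/n_T$, for any constant $\Gamma'$. With $\lambda=q\log D/n_T$, the condition reads $\log(1+\Gamma'\lambda)\le\lambda/8$, which holds for large $\lambda$. The error is then at least $\Gamma'q\log D/(4n_T)$, whereas $R\le2q/n_T$. So the order $q\log\rho$ in Corollary 3.2 cannot be reduced in general.

## 5 Conclusion

The oracle rate in feature-wise transfer learning does not require recovery of the transferable structure. The contrast size it requires is governed by $N/n_T$, with a sharp constant in the isotropic case.

Some limitations remain. The level $L$ is shown to be optimal only for $K\lesssim\log p$. When many shared features are faint, the worst-case bound of Li et al. (2024) can be smaller than (3). Our constants are chosen for the proofs, and we have not evaluated the method numerically.

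# Appendix

## A Proof of Theorems and Corollaries

### A.1 Proof of Theorem 3.1

We use two lemmas, proved in Appendix B. The first is deterministic. It applies to any system of groups with costs $w_g\ge1$ in which each coordinate lies in at most two groups. For a family $\mathcal G$ of groups, put
$$\mathcal V=\{x:x_g=0\text{ for all }g\notin\mathcal G\},\quad \mathcal P(\Delta)=\sum_{g\notin\mathcal G}\sqrt{w_g}\|\Delta_g\|,\quad \Phi(F)=\sum_{g\in F\triangle\mathcal G}w_g .$$

**Lemma A.1.** *Let $\tilde x\in\mathcal V$, let $0<\nu\le NL$, and let $\xi\ge0$ be an integer. Suppose that, for all $\Delta$,*
$$\|\Delta\|\le\kappa\big(\|\mathcal X\Delta\|+\mathcal P(\Delta)/\sqrt\nu\big),\qquad \langle y-\mathcal X\tilde x,\mathcal X\Delta\rangle\le\kappa\mathcal P(\Delta)+\sqrt\xi\,\|\Delta\|.\tag{4}$$
*Let $\Psi$ be the total cost of the groups $g\in\mathcal G$ with $\|\tilde x_g\|<2M\sqrt{w_g}$. If $\Phi(F_0)+2(\Psi+\xi)\le\nu/(36\kappa^2)$, then $I$ iterations of (1) from $F_0$ give*
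$$\|\hat x-\tilde x\|^2\le M^2(\Psi+\xi),\qquad\Phi(F_I)\le3(\Psi+\xi).$$

In Step 1, let $\mathcal G$ consist of the rows in $U$, and restrict $x^*$ to its source columns. In Step 2, let $\mathcal G$ consist of these rows and the entries $(j,0)$ with $j\in Q$. In each step $x^*\in\mathcal V$, and we let $\tilde x$ be the least squares fit over $\mathcal V$.

Define $m_j(x)=N_j^{-1}\sum_{k\in T_j}n_k\theta_j^{(k)}(x)$, so that $m_j(x^*)=\beta_j$. By Cauchy–Schwarz and $n_T\le n_S$,
$$N_jm_j(x)^2\le\sum_{k=0}^Kn_k\theta_j^{(k)}(x)^2\le3\|x_j\|^2.\tag{5}$$
For Step 2, write $Z=\tilde x-x^*$ and $G=\mathcal X^\top(y-\mathcal X\tilde x)$. For $j\in U$ put
$$\zeta_j=\max\Big\{|G_{j0}|,\ |Z_{j0}|,\ \sqrt{N_j}\,|m_j(Z)|,\ \max_{0\le k\le K}\sqrt{n_k}\,|\theta_j^{(k)}(Z)|\Big\}.$$
Set $\zeta_j=0$ for $j\notin U$, and let $H=\{j:\zeta_j>\kappa\sqrt\ell\}$.

**Lemma A.2.** *For suitable $\kappa$ and $C$, condition (2) implies that the following hold together with probability at least $1-\eta$.*

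- *(a) Inequalities (4) hold in Step 1 with $(\nu,\xi)=(n_SL/\log(2p),0)$, and in Step 2 with $(\nu,\xi)=(n_T,z)$.*
- *(b) In both steps, $\|\tilde x_j-x_j^*\|\le\kappa\sqrt L$ for all $j\in U$.*
- *(c) $\sum_{j\in H}\zeta_j^2\le z$, and hence $|H|\ell\le z$.*
- *(d) The oracle estimator is unique, and both $\|\hat\beta_{\rm ora}-\beta\|^2$ and $\sum_{j\in S_0}m_j(Z)^2$ are at most $\kappa^2R_\eta$.*

We work on this event and write $\Lambda=|A_L|L+|A_\ell|\ell+z$.

**Source fit.** By (b), a row in $U$ that is not counted by $r$ has $\|\tilde x_j\|\ge(\sqrt\Gamma-\kappa)\sqrt L\ge2M\sqrt L$. Thus $\Psi\le rL$. Since $\Phi(\emptyset)=uL$, the first condition in (2) allows us to apply Lemma A.1. We obtain
$$|B\triangle U|\le3r,\qquad\|\hat x-\tilde x\|^2\le M^2rL\quad\text{in Step 1.}\tag{6}$$

**Joint fit.** By (6), $\Phi(F_0)\le3rL+q\ell$. If $j\in U\setminus A_L$, then (5) gives $\|x_j^*\|\ge3M\sqrt L$, so $\|\tilde x_j\|\ge2M\sqrt L$. If $j\in Q\setminus(A_\ell\cup H)$, then $|\tilde x_{j0}|\ge2M\sqrt\ell$. Therefore
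$$\Psi\le|A_L|L+\ell\min\{q,\ |A_\ell|+|H|\}.$$
The second condition in (2) allows us to apply Lemma A.1 again. With (c), it gives
$$\|\hat x-\tilde x\|^2\le M^2\min\{2\Lambda,\ rL+q\ell+z\}.\tag{7}$$

**Pooling.** Put $e_j=\sqrt3\|\hat x_j-\tilde x_j\|$. Let $E$ consist of the features in $A_\ell\cup H$ and those with $e_j>\kappa\sqrt\ell$. By (7) and (c),
$$\sum_je_j^2\lesssim\Lambda,\qquad|E|\ell\lesssim\Lambda,\qquad\sum_{j\in E}\zeta_j^2\le\kappa^2\ell|E|+z\lesssim\Lambda.\tag{8}$$

Let $j\notin E$. By (5), $|\check\theta_j^{(k)}-\theta_j^{(k)}|\le2\kappa\sqrt{\ell/n_T}$ for every $k$. Each nonzero contrast at $j$ exceeds $5M\sqrt{\ell/n_T}$ in magnitude, and $M\ge4\kappa$. Hence $\hat T_j=T_j$ and $\hat m_j=m_j(\hat x)$.

Again by (5), $\sqrt{N_j}|\hat m_j-\beta_j|\le2\kappa\sqrt\ell$. Since $\sqrt{N_j}|\beta_j|$ is zero or exceeds $5M\sqrt\ell$, we have $j\in\hat S_0$ exactly when $j\in S_0$. For such $j$,
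$$|\bar\beta_j-\beta_j|\le|m_j(Z)|+e_j/\sqrt{n_T}.$$

For $j\in E$, averaging and thresholding each move the estimate by at most $M\sqrt{\ell/n_T}$. Thus
$$|\bar\beta_j-\beta_j|\le2M\sqrt{\ell/n_T}+|\check\theta_j^{(0)}-\beta_j|\le(2M\sqrt\ell+e_j+\zeta_j)/\sqrt{n_T}.$$
Summing squares and using (d) and (8) gives $\|\bar\beta-\beta\|^2\lesssim R_\eta+\Lambda/n_T$.

**Refit.** The estimated structure is correct outside $E$, and $\hat N_j\ge n_T$. Hence $\hat R_\eta\le R_\eta+2|E|\ell/n_T$. Since $\|\hat\beta-\bar\beta\|^2\le M^2\hat R_\eta$, bound (3) follows.

If $\Lambda=0$, then $\hat x=\tilde x$ and $E=\emptyset$. The refit is then the oracle estimator, and $\hat R_\eta=R_\eta$. By (d), $\|\hat\beta_{\rm ora}-\bar\beta\|\le2\kappa R_\eta^{1/2}$, so Step 4 accepts it. ∎

### A.2 Proof of Corollaries 3.2–3.4

**Corollary 3.2.** Since $u\le\rho s$ and $K\le\rho$, we have $z\le s/\rho$. Thus $z/n_T\le s/N\le R$. The first condition in (2) gives $N\ge2Cs$, so $Cz\le n_T/2$. Theorem 3.1 now applies. ∎

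**Corollary 3.3.** Bound (6) holds on the first halves. So does the argument for Lemma A.2(c), applied to the $K$ entries of each row of $\tilde x-x^*$. With probability at least $1-\eta$, all $K$ estimates of a feature are therefore within $2\kappa\sqrt{\ell/n_T}$ of their true values, except for at most $(M^2rL+z)/\ell$ features.

Take a non-exceptional $j\notin A_\ell$ that is shared by a strict majority. The median lies between two estimates from that majority, so $|\delta_j^{(\pi(j))}|\le4\kappa\sqrt{\ell/n_T}$. This forces $\delta_j^{(\pi(j))}=0$. Hence
$$q\ell\le(q_{\rm maj}+|A_\ell|)\ell+M^2rL+z.$$
The set $A_\ell$ is the same for all $\pi$ with values in $[K]$. Apply Theorem 3.1 conditionally on the first halves. ∎

**Corollary 3.4.** Apply the proof of Theorem 3.1 to each pair, with confidence parameter $\eta/K$. Each pair has $q=s$, $z=0$, $r\le s+a$ and $|A_L|,|A_\ell|\le a$. Assemble $\hat x$ and $\tilde x$ column by column. Then (7) gives $\|\hat x-\tilde x\|^2\lesssim KaL'$.

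Because $\pi\equiv\varnothing$, least squares separates across tasks. So $\tilde x$ is the least squares fit over
$$\{x:\operatorname{supp}\theta^{(0)}(x)\subseteq S_0,\ \operatorname{supp}\theta^{(k)}(x)\subseteq S_0\cup S_k\text{ for }k\in[K]\}.$$
This space contains the oracle model. On the design events of the pairs, inequality (12) below holds on it, block by block. The proofs of Lemma A.2(c)–(d), with $G_{j0}$ omitted from $\zeta_j$, use nothing else. They apply with $\ell=L'$ and $z=0$, at an additional failure probability below $\eta$. The pooling and refit arguments then hold with $\Lambda=KaL'$. ∎

### A.3 Proof of Theorem 4.1

Write $h=\sqrt{\log\rho/n_T}$ and $d=\sqrt\gamma\,h$. Note that $h\to0$. Constants in this proof may depend on all fixed quantities.

**Upper bound.** Run Steps 1–2 with $\pi\equiv1$ and $\ell=3\log(\rho/\eta)$, using only $n'=\lceil(n_T\bar q\log\rho)^{1/2}\rceil$ target observations. Then $\bar q\log\rho\ll n'\ll n_T$ and $z\le s/\rho\le\bar q$. So (2) eventually holds with $n'$ in place of $n_T$.

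Since $r=0$, (6) shows that $B=U$ and that the Step 1 estimates $\hat\theta^{(k)}$ are the least squares fits on $U$. By (12), their total squared error $V=\sum_{k\ge1}\|\hat\theta^{(k)}-\theta^{(k)}\|^2$ is $O_P(s/n_S)=O_P(R)$. By (5), (7) and (12),
$$\|\check\theta^{(0)}-\beta\|^2=O_P(\bar q\ell/n'+s/n_S)=o_P(1).$$
These statements hold on the event of Lemma A.2, uniformly over the class.

Let $(X',y')$ be the remaining target observations, and put
$$Y=\check\theta^{(0)}+X'^\top(y'-X'\check\theta^{(0)})/(n_T-n').$$
Condition on the earlier data, with $\|\check\theta^{(0)}-\beta\|=o(1)$. Then $W_j=Y_j-\beta_j$ is an average of $(1-o(1))n_T$ independent centered variables. They have variance $1+o(1)$ and bounded sub-exponential norm. Their log moment generating function is thus $(1+o(1))\lambda^2/2$ as $\lambda\to0$.

Chernoff's bound gives $P(|W_j|\ge th)\le\rho^{-t^2/2+o(1)}$ for each fixed $t\ge0$. Every moment of $\sqrt{n_T}W_j$ is bounded, so Hölder's inequality gives
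$$\mathbb E\big[(h^2+W_j^2)\mathbf 1\{|W_j|\ge th\}\big]\le\rho^{-t^2/2+o(1)}/n_T.\tag{9}$$

Put $\tau=\sqrt{2\phi}\,h$, which is at least $d/2$. Set $\hat\beta_j=0$ outside $B$. For $j\in B$, use the first of these rules that applies:

1. Take $\hat\theta_j^{(1)}$ if it is within $\tau$ of $Y_j$.
2. Take any $\hat\theta_j^{(k)}$, $k\ge2$, that is within $d/2$ of $Y_j$.
3. Take $0$ if $|Y_j|\le d/2$.
4. Take $Y_j$.

In all cases $|\hat\beta_j-\beta_j|\le\tau+|W_j|$.

Let $t_j=\sqrt{2\phi}$ for $j\notin S_1$, and $t_j=(\sqrt\gamma-\sqrt{2\phi})_+$ for $j\in S_1$. In the second case $t_j^2/2=\phi-\alpha$. Therefore $\sum_{j\in U}\rho^{-t_j^2/2}\le4s\rho^{-\phi}$. For a small fixed $\mu'>0$, call $j\in U$ *regular* if all its source errors are at most $\mu'h$ and $|W_j|<(t_j-\mu')h$.

A regular $j\notin S_1$ receives the estimate of source 1. For a regular $j\in S_1$, we have $t_jh=d-\tau\le d/2$. The estimates of non-sharing sources are then farther than $\tau$ from $Y_j$, and those of sharing sources are within $d/2$. If no source shares $j$, then $\beta_j=0$ or $|\beta_j|\ge d$, and the rule returns $0$ or $Y_j$, respectively. The regular features thus contribute at most
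$$V+\sum_{j\in S_0:\,T_j=\{0\}}W_j^2=O_P(R).$$

At most $V/(\mu'h)^2$ features have a large source error. Each contributes $O(h^2)$ in conditional expectation, for a total of $O(V)$. By (9), for small enough $\mu'$, the other irregular features contribute at most
$$s\rho^{-\phi+\mu}/n_T\le\rho^{1-\phi+\mu}R$$
in conditional expectation. Markov's inequality proves part 1.

**Lower bound.** We may assume $\phi+\mu<1$. Replacing $\gamma$ by $\max(\gamma,2\alpha)$ can only shrink the class, and it leaves $\phi$ unchanged. So we may also assume $\sqrt{2\phi\gamma}=\gamma/2+\alpha$.

Let all parameters be supported on $[s]$. For a large $b$ and $j\in[s]$, set
$$\theta_j^{(1)}=b,\qquad\theta_j^{(k)}=b+d\ \ (k\ge2),\qquad\beta_j=b+d\sigma_j,$$
where the $\sigma_j$ are independent Bernoulli$(\rho^{-\alpha}/2)$ variables. Since $s\rho^{-\alpha}\to\infty$, this parameter lies in $\Theta(\alpha,\gamma)$ with probability tending to one. Every feature is shared by a source, so $R\le(K+1)s/N$. The source data are independent of $\sigma$.

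Let $\Pi$ be the posterior of $\sigma$. For any binary vector $\sigma$, let $\mathcal W(\sigma)$ be the set of coordinates whose flip does not decrease $\Pi(\sigma)$. At the true $\sigma$, flipping $\sigma_j$ from 0 to 1 changes the log posterior by at least
$$d\langle X_j^{(0)},\epsilon^{(0)}\rangle-d^2\|X_j^{(0)}\|^2/2-\alpha\log\rho-\log2 .$$

Condition on $\epsilon^{(0)}$, whose norm is $(1+o_P(1))\sqrt{n_T}$. Put $g_j=\langle X_j^{(0)},\epsilon^{(0)}\rangle/\|\epsilon^{(0)}\|$. Then $g_j$ is standard normal, and $\|X_j^{(0)}\|^2-g_j^2$ is an independent $\chi^2_{n_T-1}$ variable. With $t=\sqrt{2\phi}+\mu'$, consider the events
$$\sigma_j=0,\qquad 0\le g_j-t\sqrt{\log\rho}\le1,\qquad\|X_j^{(0)}\|^2-g_j^2\le n_T .$$
They are independent across $j$, and each has probability $\rho^{-t^2/2-o(1)}$. On each of them, the change in log posterior is at least $(\sqrt\gamma\mu'-o(1))\log\rho>0$. For small $\mu'$, binomial concentration gives
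$$|\mathcal W(\sigma)|\ge H_1:=s\rho^{-\phi-\mu/2}$$
with probability tending to one. Note that $H_1\to\infty$.

Given an estimator, round each $\hat\beta_j$ to the nearer of $b$ and $b+d$ to obtain $\hat\sigma$. Put $H_0=s\rho^{-\phi-\mu}$. For fixed data, let $\mathcal E$ be the set of $\sigma$ within Hamming distance $H_0$ of $\hat\sigma$ that satisfy $|\mathcal W(\sigma)|\ge H_1$.

Each $\sigma\in\mathcal E$ has at least $H_1-H_0$ neighbors that are farther from $\hat\sigma$ and have at least the same posterior mass. Each such neighbor arises from at most $H_0+1$ points of $\mathcal E$. Double counting gives
$$\Pi(\mathcal E)\le\frac{H_0+1}{H_1-H_0}\to0 .$$
So $\hat\sigma$ has more than $H_0$ errors with probability tending to one. In that case $\|\hat\beta-\beta\|^2\ge H_0d^2/4$, which exceeds $\rho^{1-\phi-\mu}R$ for large $\rho$. ∎

### A.4 Proof of Theorem 4.2

Draw $J$ uniformly. For a task in $T$, subtract $X^{(k)}b^{(k)}$ from the responses. Each resulting observation has second moment $1+mt^2$ and unit noise variance. Comparing its conditional law with $N(0,1+mt^2)$ bounds the mutual information between $J$ and the data by
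$$\tfrac n2\log(1+mt^2)\le(m\log D)/16.$$

Decode $J$ by taking the largest coordinate of $\hat\beta-b^{(0)}$ in each block. A wrongly decoded block contributes at least $t^2/2$ to the squared error. An error below $mt^2/4$ therefore requires more than $m/2$ correct blocks. A fixed guess achieves this with probability at most $2^mD^{-m/2}$.

Fano's inequality for approximate recovery (Duchi and Wainwright, 2013) bounds the success probability by
$$\frac{(m\log D)/16+\log2}{m\{(\log D)/2-\log2\}}\le\frac12,$$
where we used $D\ge256$. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma A.1

Let $f=\Phi(F)+\xi$, and suppose $f\le\nu/(36\kappa^2)$. Put $\Delta=\hat x-\tilde x$. Since $\tilde x_g=0$ for $g\notin\mathcal G$,
$$\sum_{g\notin F}\sqrt{w_g}\big(\|\tilde x_g\|-\|\hat x_g\|\big)\le-\mathcal P(\Delta)+\sum_{g\in F\triangle\mathcal G}\sqrt{w_g}\|\Delta_g\|\le-\mathcal P(\Delta)+\sqrt{2\Phi(F)}\,\|\Delta\|.$$
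Compare the objective at $\hat x$ and $\tilde x$, and use the second inequality in (4). This gives
$$\tfrac12\|\mathcal X\Delta\|^2+\kappa\mathcal P(\Delta)\le\big(2\kappa\sqrt{2\Phi(F)}+\sqrt\xi\big)\|\Delta\|\le3\kappa\sqrt f\,\|\Delta\|.$$
Hence $\kappa\mathcal P(\Delta)/\sqrt\nu\le\|\Delta\|/2$, and the first inequality in (4) gives $\|\Delta\|\le2\kappa\|\mathcal X\Delta\|$. It follows that
$$\|\Delta\|\le24\kappa^3\sqrt f=M\sqrt f/2 .$$

A group in $F^+\triangle\mathcal G$ is either counted in $\Psi$ or has $\|\Delta_g\|\ge M\sqrt{w_g}$. Therefore $\Phi(F^+)\le\Psi+2\|\Delta\|^2/M^2$, and
$$f^+\le\Psi+\xi+f/2 .$$
By induction $f_i\le\max\{f_0,2(\Psi+\xi)\}$, so the assumed bound on $f$ holds at every iteration. For $i\ge I-1$ we get $f_i\le2(\Psi+\xi)+1/36$. Each of $f_i$ and $\Psi+\xi$ is zero or at least one, so $f_i\le3(\Psi+\xi)$. Both claims follow. ∎

### B.2 Proof of Lemma A.2

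Implied constants in this proof do not depend on $\kappa$. We fix $\kappa$ at the end, and $C$ after that.

**A design inequality.** We use the matrix deviation inequality of Liaw et al. (2017). Let $A$ have $n$ independent isotropic rows of bounded sub-Gaussian norm, and let $\mathcal T$ be a bounded set. With probability at least $1-2e^{-t^2}$,
$$\sup_{b\in\mathcal T}\big|\|Ab\|-\sqrt n\|b\|\big|\lesssim \mathbb E\sup_{b\in\mathcal T}\langle g,b\rangle+t\sup_{b\in\mathcal T}\|b\|,\qquad g\sim N(0,I_p).$$

Let $X$ be one of our designs, with $n$ rows and covariance $\Sigma$. Take weights $\omega_j\ge0$ and put $\Omega=\sum_je^{-\omega_j^2}$. We claim that, with the same probability and for all $b$,
$$\big|\|Xb\|-\sqrt n\|\Sigma^{1/2}b\|\big|\lesssim(t+\sqrt\Omega)\|b\|+\sum_j\omega_j|b_j|.\tag{10}$$
Put $\chi_j=(|(\Sigma^{1/2}g)_j|-\sqrt{2\bar c}\,\omega_j)_+$. Then
$$\mathbb E\|\chi\|^2\le\bar c\,\Omega,\qquad\langle\Sigma^{1/2}g,b\rangle\le\|\chi\|\|b\|+\sqrt{2\bar c}\sum_j\omega_j|b_j|.$$
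So (10) follows by taking $A=X\Sigma^{-1/2}$, and taking $\mathcal T$ to be the image under $\Sigma^{1/2}$ of the unit ball of the norm on its right side.

Apply (10) to every design with $\omega_j=0$ on $U$, $\omega_j^2=\log(2p)$ off $U$, and $t^2=\log(40K/\eta)$. Here $\Omega\le u+1$. Apply it once more to the target with $\omega_j^2=\ell$ on $U$, $\omega_j^2=L$ off $U$, and $t^2=\log(20/\eta)$. Here $\Omega\le z+2$.

Write $\lambda_S=\sqrt{\log(2p)/n_S}$. By (2), on a design event $\mathcal D$ of probability at least $1-\eta/5$,
$$\begin{aligned}
\|b\|&\lesssim\|X^{(k)}b\|/\sqrt{n_S}+\lambda_S\|b_{U^c}\|_1&&(k\ge1),\\
\|X^{(k)}b\|/\sqrt{n_S}&\lesssim\|b\|+\lambda_S\|b_{U^c}\|_1&&(k\ge0),\\
\sqrt{n_T}\|b\|&\lesssim\|X^{(0)}b\|+\sqrt\ell\|b_U\|_1+\sqrt L\|b_{U^c}\|_1 .
\end{aligned}\tag{11}$$
On $\mathcal D$ we also have $\|X_j^{(k)}\|^2\lesssim n_S$ and $\|X_j^{(0)}\|^2\lesssim n_T+L$ for all $j$ and $k$.

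**Curvature.** Let $\Delta_S$ denote the source columns of $\Delta$, and let $P_0=\sum_{j\notin U}\|\Delta_j\|$. The first line of (11) and Minkowski's inequality give
$$\|\Delta_S\|\lesssim\|\mathcal X\Delta\|+\lambda_SP_0,$$
using only the source blocks of $\mathcal X\Delta$. This is the first inequality in (4) for Step 1.

For Step 2, let $b_j=\Delta_{j0}$ and $b'_j=\Delta_{j,\pi(j)}$, with $b'_j=0$ if $\pi(j)=\varnothing$. The target block of $\mathcal X\Delta$ is $X^{(0)}b/\sqrt{n_T}+X^{(0)}b'/\sqrt{n_S}$. By the second line of (11), its second term has norm $\lesssim\|\Delta_S\|+\lambda_SP_0$. The third line then gives
$$\|\Delta\|\lesssim\|\mathcal X\Delta\|+\mathcal P(\Delta)/\sqrt{n_T}+\sqrt{q\ell/n_T}\,\|\Delta\|.$$
Condition (2) absorbs the last term. This proves the first inequality in (4) with a constant $\kappa_0$ depending only on $\bar c$. In particular, in both steps,
$$\|\Delta\|\le\kappa_0\|\mathcal X\Delta\|\qquad(\Delta\in\mathcal V).\tag{12}$$

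Given designs in $\mathcal D$, the error $\tilde x-x^*$ is therefore a centered Gaussian vector whose covariance has operator norm at most $\kappa_0^2$. The residual $\tilde\epsilon=y-\mathcal X\tilde x$ is an orthogonal projection of the noise, so its covariance has norm at most 1.

We repeatedly use that a centered Gaussian vector with covariance $V$ has norm at most $\sqrt{\operatorname{tr}V}+\sqrt{2t\|V\|}$, except with probability $e^{-t}$. Each of the fewer than ten bounds below is given failure probability $\eta/20$, after any union over $j$.

**Part (b).** Each row has at most $K+1$ coordinates. The Gaussian bound and a union over $U$ prove (b).

**Part (c).** By (5), each variable defining $\zeta_j$, except $G_{j0}$, is conditionally Gaussian with variance at most $3\kappa_0^2$ on $\mathcal D$. The variable $G_{j0}=\langle X_j^{(0)},\tilde\epsilon^{(0)}\rangle/\sqrt{n_T}$ is conditionally Gaussian with variance at most $V_j=\|X_j^{(0)}\|^2/n_T$.

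For large $\kappa$, sub-Gaussianity gives $P(V_j>\kappa)\le e^{-c\kappa n_T}$, where $c>0$ depends only on $\bar c$. Since $n_T\ge\ell$,
$$P(|G_{j0}|>\kappa\sqrt\ell)\le e^{-c\kappa\ell}+2e^{-\kappa\ell/2}.$$
All $K+4$ variables have bounded fourth moments on $\mathcal D$. As $\ell>1$, Cauchy–Schwarz gives, for large $\kappa$,
$$\mathbb E\Big[\mathbf 1_{\mathcal D}\sum_{j\in H}\zeta_j^2\Big]\le uKe^{-\ell}/40 .$$
By Markov's inequality, the sum is below $(z+1)/2$ on $\mathcal D$, except with probability $\eta/20$. If $z\ge1$, this is at most $z$. If $z=0$, the sum vanishes, because each of its terms exceeds 1.

**The gradient bound in (a).** Fix $j\notin U$. The vector $\big(\langle X_j^{(k)},\tilde\epsilon^{(k)}\rangle/\sqrt{n_S}\big)_{k\in[K]}$ has conditional covariance of bounded norm, because its coordinates use disjoint blocks of $\tilde\epsilon$. Its norm is thus $\lesssim\sqrt L$ for all such $j$ simultaneously. The gradient vanishes on the coordinates of $\mathcal V$, so this proves the claim for Step 1.

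In Step 2, $\|G_j\|$ is at most that norm plus $2|G_{j0}|$. If $L\le n_T$, then $G_{j0}$ has bounded conditional variance, and a union bound gives $|G_{j0}|\lesssim\sqrt L$. If $L>n_T$, we use $\|\tilde\epsilon^{(0)}\|\lesssim\sqrt{n_T}$, which holds with the required probability since $n_T\ge\ell$. Cauchy–Schwarz then gives $|G_{j0}|\lesssim\|X_j^{(0)}\|\lesssim\sqrt L$.

So $\|G_j\|\le\kappa\sqrt L$ for all $j\notin U$. Using (c) for the features in $H$,
$$\langle G,\Delta\rangle=\sum_{j\notin U}\langle G_j,\Delta_j\rangle+\sum_{j\in U\setminus Q}G_{j0}\Delta_{j0}\le\kappa\mathcal P(\Delta)+\sqrt z\,\|\Delta\|.$$

**Part (d).** Every $x$ in the oracle model has zero rows outside $U$. It also has $x_{j0}=0$ for $j\notin Q$, since then either $\pi(j)\in T_j$, or $\pi(j)=\varnothing$ and $j\notin S_0$. So the oracle model is a subspace of $\mathcal V$.

By (12), the oracle fit $x_{\rm ora}$ is unique, and its error has conditional covariance of norm at most $\kappa_0^2$. Moreover $\hat\beta_{{\rm ora},j}=m_j(x_{\rm ora})$. By (5), for $x\in\{\tilde x,x_{\rm ora}\}$ the Gaussian vector $(m_j(x-x^*))_{j\in S_0}$ has covariance at most $3\kappa_0^2\operatorname{diag}(1/N_j)$. The Gaussian bound proves (d). ∎
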